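# Corners Limit the Uniform Estimation of a Function and Its Derivatives Under a Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[0,1]^d$ is observed with noise at $n$ random points and estimated by trading squared error against the thin-plate energy of order $m>d/2$. Lim gave conditions under which such estimators converge uniformly and their derivatives of order below $m$ converge in mean square. We determine how far these results extend in the supremum norm. For a generic infinitely differentiable function, and in particular for some monomial, the best rate over all tuning rules is exactly $(\log n/n)^{(\gamma-j)/(2\gamma+d)}$ for derivatives of order $j<\gamma$. No rule is uniformly consistent when $j>\gamma$. The exponent $\gamma$ comes from the corners of the cube and has integer part $m-\lfloor d/2\rfloor$. For the usual thin-plate spline on a square, $\gamma=1.5444\ldots$. These results hold for every $m$ when $d=2,3,4$, and for all large $m$ when $d\ge5$. For every $d\ge4$ and every $m$, we also show that some monomial cannot be approximated in $C^{m-1}$ by any natural splines with knots in the cube.

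## 1. Introduction

We study the uniform accuracy of spline estimators of an unknown function $f_*$ and its partial derivatives on $Q=[0,1]^d$, $d\ge2$. The data are
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$
Fix an integer $m>d/2$, and let
$$E_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad J(f)=\int_{\mathbb R^d}|\nabla^mf|^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_{\mathbb R^d}(D^\alpha f)^2.$$
Lim [10] considers three problems over the space $\mathcal F_m$ of functions with $J(f)<\infty$:

Problem (A): Minimize $E_n(f)$ subject to $J(f)\le U_n$.

Problem (B): Minimize $J(f)$ subject to $E_n(f)\le S_n$.

Problem (C): Minimize $E_n(f)+\lambda J(f)$.

The weights $m!/\alpha!$ are not displayed in [10], but they are the ones that correspond to the kernel used there to compute the estimators.

Theorems 1–3 of [10] give uniform consistency for the function, mean square consistency for derivatives of order below $m$, and the rate $n^{-m/(2m+d)}$ for Problem (A) in the empirical norm. A user who must evaluate a derivative at a point not known in advance, like the stock trader in [10], needs uniform statements. One might expect them to hold, with the rates of Stone [16] for smoothness $m$, if $f_*$ is very smooth and the tuning is ideal.

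They do not. The energy is measured on $\mathbb R^d$, whereas the data lie in $Q$. The estimator therefore tracks the extension of $f_*|_Q$ with least energy. That extension typically has a singularity of order $|x|^\gamma$ at a vertex, even for polynomial $f_*$, and smoothing carries its effect into the cube. Our contributions are as follows.

1. We identify $\gamma$ and prove $m-\lfloor d/2\rfloor<\gamma<m-d/2+1$ when $d\le4$ or $m$ is large.

2. In the same range, we prove a lower bound that holds simultaneously for all values of $U_n$, $S_n$, and $\lambda$, together with a matching upper bound. For generic $f_*$, derivatives of order $j\le m$ can be estimated uniformly by these methods if and only if $j\le m-\lfloor d/2\rfloor$.

3. For all $d\ge4$, we show that the failure at order $m-1$ persists for every choice of knots in $Q$ and of coefficients, even without noise.

### 1.1. Literature Review

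Thin-plate splines are due to Duchon [3], and Utreras [17] obtained mean square rates for Problem (C). When $d=1$, Rice and Rosenblatt [14] described the boundary bias, and Eggermont and LaRiccia [4] proved uniform error bounds.

The closest statistical work that we know is Hou and Li [6]. They construct special Sobolev-equivalent kernels whose population bias is suboptimal along a sequence of targets. As they note, their examples neither concern one fixed target nor exclude every tuning scheme. Our lower bound does both, for the standard kernel, and it is sharp.

For noiseless data on smooth domains, Johnson [7] proved a uniform interpolation error of order $h^{m-d/2+1/2}$, where $h$ is the fill distance. Löhndorf and Melenk [11] rederived this from the exterior Dirichlet problem for the extension of least energy. We take that viewpoint from them; see also Hangelbroek [5].

Corner singularities are classical; see Kondrat'ev [8], Dauge [2], and Kozlov et al. [9]. The exponent $1.5444\ldots$ comes from the analysis of plates by Williams [18]. Pipher and Verchota [13] showed that the biharmonic maximum principle can fail on Lipschitz domains when $d\ge4$. Mayboroda and Maz'ya [12] showed that $m-\lfloor d/2\rfloor$ is the sharp order of bounded derivatives for the polyharmonic Dirichlet problem on arbitrary domains. We find that the cube already imposes this worst-case order on the estimators.

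Proposition 2 and the use of dual singular functions belong to the theory in [9]. Lemma B.1 uses an argument of Savaré [15], and Lemma B.4 follows the scale-by-scale comparison familiar from Avellaneda and Lin [1].

### 1.2. Organization of This Paper

Section 2 fixes notation, Section 3 defines the corner exponent, and Section 4 states the main results. Section 5 lists what remains open. All proofs are in the appendices.

## 2. Definitions and Preliminaries

Let $(\cdot,\cdot)_m$ be the bilinear form of $J$, let $L=(-\Delta)^m$, and let $G$ be the fundamental solution of $L$. It is a multiple of $|x|^{2m-d}$ for odd $d$ and of $|x|^{2m-d}\log|x|$ for even $d$. We write $\mathcal P_k$ for the polynomials of degree at most $k$, $H^s$ for the $L^2$ Sobolev spaces, and $|v|_A=\|\nabla^mv\|_{L^2(A)}$. The norm $\|\cdot\|_\infty$ is the essential supremum over $Q$. The empirical measure of the $X_i$ is $P_n$, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$.

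Cubes are parallel to the axes, and $B(x,r)=x+(-r,r)^d$. For a closed cube $D$, let $D_t$ be the concentric cube whose side is longer by $2t$. The space
$$\mathcal F^D=\{v\in\mathcal F_m:v=0\text{ on }D\}$$
is a Hilbert space under $(\cdot,\cdot)_m$. Let $\Pi$ be the orthogonal projection onto $\mathcal F^Q$. Then $f-\Pi f$ is the extension of $f|_Q$ with least energy.

Suppose $v\in H^m(B)$ vanishes on $D$ and satisfies $Lv=\Theta$ in $B\setminus D$, where $\Theta\in H^{-m}$. For $\chi\in C_c^\infty(B)$,
$$(\chi v,w)_m=\langle\chi\Theta+[L,\chi]v,\,w\rangle\qquad(w\in\mathcal F^D).\tag{1}$$
This is immediate if $w$ vanishes near $D$, and follows in general by dilating $w$. The commutator $[L,\chi]$ has order $2m-1$.

A *natural spline* with knots $x_1,\dots,x_k$ is a function $g\in\mathcal F_m$ with $(g,v)_m=\sum a_iv(x_i)$ for all $v\in\mathcal F_m$. Equivalently, $g=p+\sum a_iG(\cdot-x_i)$, where $p\in\mathcal P_{m-1}$ and $\sum a_i\delta_{x_i}$ annihilates $\mathcal P_{m-1}$ [3].

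Let $\mathcal R_n$ be the set of all solutions of Problems (A), (B), and (C), over all nonnegative values of their parameters. By the Fritz John multiplier rule, each $\hat f\in\mathcal R_n$ satisfies
$$\langle Y-\hat f,v\rangle_n=\lambda(\hat f,v)_m\qquad(v\in\mathcal F_m)\tag{2}$$
for some $\lambda\in[0,\infty]$, where $\lambda=\infty$ means $\hat f\in\mathcal P_{m-1}$.

Positive constants $c,C$ may depend on $m$, $d$, $f_*$, and the law of the data.

## 3. The Corner Exponent

Let $K=[0,\infty)^d$ and $\mathcal H=\{\phi\in H^m(S^{d-1}):\phi=0\text{ on }K\}$. Expand $\phi=\sum_\ell\phi_\ell$ in spherical harmonics, and set
$$c_\ell(z)=\prod_{i=0}^{m-1}\big((\ell+d/2-m+2i)^2-z^2\big),\qquad q_z(\phi)=\sum_\ell c_\ell(z)\|\phi_\ell\|_{L^2}^2.$$
In polar coordinates,
$$L\big(|x|^{m-d/2\pm z}\phi\big)=|x|^{-m-d/2\pm z}\sum_\ell c_\ell(z)\phi_\ell.\tag{3}$$
Thus a null vector of $q_z$ on $\mathcal H$ gives two homogeneous functions that vanish on $K$ and are polyharmonic off $K$.

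**Assumption 1.** *Either $d\in\{2,3,4\}$ and $2m>d$, or $d\ge5$ and $m\ge m_0(d)$. The finite number $m_0(d)\ge d$ is chosen in the proof of Proposition 1.*

**Proposition 1.** *Under Assumption 1, there is a smallest $\zeta>0$ at which $q_\zeta$ fails to be positive definite on $\mathcal H$. The form $q_\zeta$ is nonnegative and has a nontrivial null space. The exponent $\gamma=m-d/2+\zeta$ satisfies*
$$m-\lfloor d/2\rfloor<\gamma<m-d/2+1.$$
*For $m=d=2$, $\zeta=0.5444\ldots$ is the smallest positive root of $\sin(3\pi\zeta/2)=\zeta$.*

**Proposition 2.** *Under Assumption 1, there is $\beta>\zeta$ with the following property. Let $v\in H^m(B(0,1))$ vanish on $K$ and satisfy $Lv=F\in L^\infty$ off $K$. Then there is a unique null vector $\phi_v$ of $q_\zeta$ such that*
$$\|\phi_v\|_{H^m}+\sup_{r\le1/2}r^{-\beta}\big|v-|x|^\gamma\phi_v\big|_{B(0,r)}\le C\big(|v|_{B(0,1)}+\sup|F|\big).$$

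For $f\in C^\infty(\mathbb R^d)\cap\mathcal F_m$, define the *corner coefficient* $\kappa(f)=\phi_{\Pi f}$.

**Proposition 3.** *Under Assumption 1, $\kappa(f)$ depends only on $f|_Q$. It defines a continuous linear map on $C^\infty(Q)$ that vanishes on $\mathcal P_{m-1}$ and is nonzero on some monomial. In particular, $\{f:\kappa(f)\ne0\}$ is open and dense.*

## 4. Consistency and Rates of Convergence

**Assumption 2.**

i. *The pairs $(X_i,\varepsilon_i)$ are iid, and $X_i$ has a density on $Q$ bounded between two positive constants.*

ii. *$\mathbb E(\varepsilon_i\mid X_i)=0$, $\mathbb E(\varepsilon_i^2\mid X_i)=\sigma^2>0$, and $\mathbb E(e^{t\varepsilon_i}\mid X_i)\le e^{Ct^2}$ for all $t$.*

iii. *$f_*\in C^\infty(Q)$.*

**Assumption 3.** *$\kappa(f_*)\ne0$.*

Put $h_n=(\log n/n)^{1/(2\gamma+d)}$. The first theorem covers every tuning rule, including one that knows $f_*$.

**Theorem 1.** *Under Assumptions 1–3, there is $c>0$ such that, with probability tending to one,*
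$$\inf_{\hat f\in\mathcal R_n}\|\nabla^j(\hat f-f_*)\|_\infty\ge c\min\{1,h_n^{\gamma-j}\}\qquad(0\le j\le m).$$

**Theorem 2.** *Under Assumptions 1 and 2, there is $C$ such that, with probability tending to one, the solution $\hat f$ of Problem (C) with $\lambda=h_n^{2m}$ satisfies*
$$\|\nabla^j(\hat f-f_*)\|_\infty\le Ch_n^{\gamma-j}\qquad(0\le j<\gamma).$$

This $\hat f$ also solves Problem (A) with $U_n=J(\hat f)$ and Problem (B) with $S_n=E_n(\hat f)$. The rates are therefore exact for each of the three problems.

**Corollary 1.** *Under Assumptions 1–3, suppose $\hat f_n\in\mathcal R_n$ and $\|\hat f_n-f_*\|_\infty\to0$ in probability. If $m-\lfloor d/2\rfloor<j\le m$, then $\|\nabla^j(\hat f_n-f_*)\|_\infty\to\infty$ in probability.*

**Remark 1.** For $m=d=2$, the best uniform rates are approximately $(\log n/n)^{0.3035}$ for the function and $(\log n/n)^{0.1070}$ for its gradient. Stone's exponents for twice differentiable functions are $1/3$ and $1/6$.

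The last theorem needs none of Assumptions 1–3.

**Theorem 3.** *Let $d\ge4$ and $2m>d$. There are a monomial $f_*$ and $c>0$ such that every natural spline $g$ with knots in $Q$ satisfies*
$$\|\nabla^{m-1}(g-f_*)\|_\infty\ge c.$$

**Remark 2.** Natural splines belong to $C^{2m-d-1}$, and their higher derivatives are singular at the knots. When $m\ge d$, all derivatives of order below $m$ are continuous, so those singularities do not explain the failure. For example, when $m=d=4$, the third derivatives are continuous, yet their uniform error diverges whenever the function itself is estimated consistently.

## 5. Conclusions

We close with two questions that our results leave open.

### 5.1. Small $m$ in High Dimensions

For $d\ge5$ and $m<m_0(d)$, Theorem 3 applies, but we have not determined the exact rates. The obstacle is that we have not proved $\zeta<1$ in this range.

### 5.2. An Explicit Example

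Proposition 3 and Theorem 3 do not identify the monomial. We do not know whether one of degree $m$ always suffices.

## Appendix A. Proofs of Propositions 1–3

**Proof of Proposition 1.** Step 1. For real $z$, let $\omega(z)=\min\{q_z(\phi):\phi\in\mathcal H,\ \|\phi\|_{L^2}=1\}$. Since $c_\ell(z)\sim\ell^{2m}$, the minimum is attained and is continuous in $z$.

Suppose $z=0$, or suppose $d$ is odd and $0\le z\le1/2$. Then all $c_\ell(z)$ are nonnegative and only finitely many vanish. A nonzero spherical polynomial cannot vanish on $K$, so $\omega(z)>0$. The bounds on $\gamma$ will follow once we show $\omega(1)<0$.

Step 2. Let $\Lambda$ multiply $\phi_\ell$ by $\ell+d/2-1$, so that $\Lambda^2=-\Delta_{S^{d-1}}+(d-2)^2/4$. The operator with eigenvalues $c_\ell(1)$ is
$$(\Lambda^2-m^2)\prod_{i=1}^{m-1}(\Lambda-m+2i)^2.$$
Put $k=\lceil m/2\rceil$, and let $\iota=0$ for odd $m$ and $\iota=1$ for even $m$. Then $\prod_{i=1}^{m-1}(\Lambda-m+2i)=\Lambda^\iota P(\Lambda^2)$, where $P$ has degree $k-1$ and distinct roots. Hence
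$$q_1(\phi)=\|\Lambda^{\iota+1}g\|^2-m^2\|\Lambda^\iota g\|^2,\qquad g=P(\Lambda^2)\phi.$$

Let $\theta$ be the angle from $-(1,\dots,1)$, and let $\cos\theta_0=-1/\sqrt d$. The cap $\{\theta<\theta_0\}$ is disjoint from $K$. Take $g\in H^{\iota+1}$ that depends only on $\theta$ and vanishes outside the cap. Solve the ordinary differential equation $P(\Lambda^2)\phi=g$ with $\phi$ regular at $\theta=0$.

Beyond $\theta_0$, $\phi$ lies in the homogeneous solution space, which has dimension $2k-2$. We may subtract any element of its regular subspace, which has dimension $k-1$. So $k-1$ linear conditions on $g$ allow us to take $\phi=0$ beyond $\theta_0$. Elliptic regularity then gives $\phi\in\mathcal H$. It thus suffices to find a $k$-dimensional space of such $g$ on which
$$\|\Lambda^{\iota+1}g\|/\|\Lambda^\iota g\|<m.\tag{A.1}$$

Step 3. For $d=2$, let $\psi=g$, extended evenly in $\theta$. For $d=4$, let $\psi=g\sin\theta$, extended oddly. In both cases $\|\Lambda^ig\|$ is a fixed multiple of $\|\psi^{(i)}\|_{L^2}$.

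Let $\psi^{(\iota)}$ range over the combinations of $\sin(l\pi(\theta+\theta_0)/(2\theta_0))$ on $[-\theta_0,\theta_0]$ that have the required parity, with mean zero if $\iota=1$. We obtain dimension $k$ by allowing $l\le m$ for $d=2$ and $l\le m+1$ for $d=4$. Since $\theta_0=3\pi/4$ and $2\pi/3$, respectively, the ratio in (A.1) is at most $2m/3$ and $3(m+1)/4$.

This settles every case except $(m,d)=(3,4)$. There, equality requires $\psi$ to be a multiple of $\sin3\theta$. But $g=-\Delta_{S^3}\phi$ has mean zero, whereas $\int_0^{2\pi/3}\sin3\theta\sin\theta\,d\theta\ne0$.

Step 4. For other $d$, let $\Lambda_1^2<\Lambda_2^2<\cdots$ be the Dirichlet eigenvalues of $\Lambda^2$ on functions of $\theta$ in the cap. Use the span of the first $k+\iota$ eigenfunctions, imposing $g'(\theta_0)=0$ if $\iota=1$. The ratio in (A.1) is then at most $\Lambda_{\lfloor m/2\rfloor+1}$.

The substitution $\psi=g\sin^{d/2-1}\theta$ turns $\Lambda^2$ into
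$$-\frac{d^2}{d\theta^2}+\frac{(d-2)(d-4)}{4\sin^2\theta}.$$
Thus $\Lambda_l\sim l\pi/\theta_0$. Since $\theta_0>\pi/2$, (A.1) holds for all large $m$. This defines $m_0(d)$.

For $d=3$, the inequality $\sin\theta\le\theta$ gives $\Lambda_l\le j_{0,l}/\theta_0$, where $j_{0,l}$ is the $l$th zero of the Bessel function of order zero. The bounds $\theta_0>2.18$, $j_{0,l}<l\pi$, and $j_{0,3}<8.66$ settle all $m\ge3$. For $m=2$, take $\phi=(t+1/2)_+^2$ with $t=\cos\theta$. Then
$$\frac{q_1(\phi)}{2\pi}=\int_{-1/2}^1\Big[(1-t^2)^2\phi''^2-\tfrac32(1-t^2)\phi'^2-\tfrac{15}{16}\phi^2\Big]dt=\frac{153}{40}-\frac{567}{160}-\frac{729}{512}<0.$$

Finally, for $m=d=2$, a null vector is a combination of $\cos(1\pm z)\theta$ and $\sin(1\pm z)\theta$ with $\phi=\phi'=0$ at $\pm3\pi/4$. The resulting determinant vanishes when $\sin^2(3\pi z/2)=z^2$. □

**Proof of Proposition 2.** Call $z\in\mathbb C$ an eigenvalue if the sesquilinear form of $q_z$ has a null vector in the complexification of $\mathcal H$. We use Kondrat'ev's theorem in its variational form [8, 2, 9], which needs no smoothness of the cross section of the cone. In our setting it says the following.

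> Each vertical strip contains finitely many eigenvalues. Suppose $0<\beta<1$ and none has real part $0$ or $\beta$. Then $v$ is a finite sum of terms $|x|^{m-d/2+z}(\log|x|)^i\phi_{z,i}$ and a remainder $R$. The terms come from the Jordan chains of the eigenvalues with $0<\operatorname{Re}z<\beta$. Their coefficients and $\||x|^{-\beta}\nabla^mR\|_{L^2(B(0,1/2))}$ are bounded by $C(|v|_{B(0,1)}+\sup|F|)$.

Imaginary eigenvalues are excluded by the argument of Step 1 above. It remains to show that eigenvalues with $0<\operatorname{Re}z<1$ are real and have no Jordan chain of length two. We may then take $\beta$ slightly larger than $\zeta$.

Let $0<\operatorname{Re}z<1$ and $\operatorname{Im}z>0$. Each factor $b^2-z^2$ of $c_\ell(z)$ has argument in $(-\pi,0)$. The numbers $b$ lie in a progression $b_0+2\mathbb Z$ with $2b_0\in\mathbb Z$. Form the product of $1-z^2/b^2$ over the whole progression, using $-z^2$ for $b=0$. It is a positive multiple of $\cos\pi z-\cos\pi b_0$, whose imaginary part is negative.

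The sum of the arguments of all these factors is therefore never a multiple of $\pi$. It is continuous and tends to zero as $z\to\mathrm i$, so it lies in $(-\pi,0)$. So does every nonempty partial sum. Hence $\operatorname{Im}c_\ell(z)<0$ for all $\ell$, which, with conjugation, excludes nonreal eigenvalues.

The same sign condition forces $c_\ell'<0$ on $(0,1)$. A Jordan chain starting at $\phi$ would give $\sum c_\ell'(z)\|\phi_\ell\|^2=0$, which is impossible. □

**Proof of Proposition 3.** If $f|_Q=0$, then $\Pi f=f$ vanishes to infinite order at $0$, so $\kappa(f)=0$. If $f\in\mathcal P_{m-1}$, then $\Pi f=0$. Proposition 2 and a bounded extension operator give $\|\kappa(f)\|\le C\|f\|_{C^{2m}(Q)}$. Since polynomials are dense, it remains to show $\kappa\ne0$.

Take a nonzero null vector $\phi$ of $q_\zeta$, and $\chi\in C_c^\infty(B(0,1/2))$ equal to one on $B(0,1/4)$. Put $u_0=\chi|x|^\gamma\phi$. By (1) and (3), $(u_0,w)_m=\langle\Theta,w\rangle$ on $\mathcal F^Q$, where $\Theta\in H^{-m+1}$ has compact support and vanishes on $B(0,1/4)$.

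Mollify $\Theta$ at scale $t$, and add a smooth function supported inside $Q$ so that the result $F_t$ annihilates $\mathcal P_{m-1}$. There is $f_t\in\mathcal F_m$ with $(f_t,w)_m=\int F_tw$ for all $w\in\mathcal F_m$, and it is smooth by elliptic regularity. As $t\to0$, $\Pi f_t\to u_0$ in $\mathcal F^Q$. For small $t$, both functions are polyharmonic on $B(0,1/8)\setminus K$. Proposition 2, rescaled, gives $\kappa(f_t)\to\phi\ne0$. □

## Appendix B. Proofs of Theorems 1–3 and Corollary 1

We begin with two estimates for the exterior Dirichlet problem.

**Lemma B.1.** *Let $D$ be a cube of side at least one, let $x\in D$, and let $0<s\le1$. Suppose $\Theta\in H^{-m+s}$ is supported in $B(x,2)$, and $v\in\mathcal F^D$ satisfies $(v,w)_m=\langle\Theta,w\rangle$ for all $w\in\mathcal F^D$. Then*
$$|v|_{D_t}\le Ct^{s/2}\|\Theta\|_{H^{-m+s}}\qquad(0<t\le1),$$
*with $C$ independent of $D$ and $x$.*

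**Proof of Lemma B.1.** Poincaré's inequality gives $J(v)^{1/2}\le C\|\Theta\|$. Let $v_t$ be the image of $v$ under the dilation that takes $D$ onto $D_t$. Since $v_t$ vanishes on $D_t$,
$$|v|_{D_t}^2\le J(v-v_t)=J(v_t)-J(v)+2\langle\Theta,v-v_t\rangle.$$
The dilation has ratio $1+O(t)$ and moves points of $B(x,3)$ by $O(t)$. Hence $J(v_t)-J(v)\le CtJ(v)$. On $B(x,3)$, the $H^{m-1}$ and $H^m$ norms of $v-v_t$ are at most $CtJ(v)^{1/2}$ and $CJ(v)^{1/2}$. Interpolating between these bounds completes the proof. □

**Lemma B.2.** *Under Assumption 1, let $x\in Q$ and $0<\rho\le r\le1$. Suppose $v\in H^m(B(x,r))$ vanishes on $Q$ and satisfies $Lv=F\in L^\infty$ off $Q$. Put $N(t)=|v|_{B(x,t)}+t^{m+d/2}\sup|F|$. Then $N(\rho)\le C(\rho/r)^\zeta N(r)$.*

**Proof of Lemma B.2.** The claim is trivial for comparable radii. Let $\delta$ be the maximum-norm distance from $x$ to the nearest vertex. If $\rho\ge4\delta$, compare with cubes centered at that vertex and apply Proposition 2.

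If $r\le\delta$, then $Q\cap B(x,r)$ is a cylinder in some coordinate direction, say the last. Rescale to $r=1$. Difference quotients give $\|\partial_dv\|_{H^m(B(x,3/4))}\le CN(1)$. The function $\partial_dv$ vanishes on the cube, and its source $\partial_dF$ lies in $H^{-1}\subset H^{-m+1}$.

Apply (1) and Lemma B.1, with $s=1$, to $v$ and $\partial_dv$. Write $y=(y',y_d)$. For $\rho\le1/2$, the one-dimensional Sobolev inequality gives
$$\sup_{|y_d-x_d|<1/2}\int_{|y'-x'|_\infty<\rho}|\nabla^mv(y)|^2\,dy'\le C\rho N(1)^2.$$
Thus $|v|_{B(x,\rho)}\le C\rho N(1)$, which suffices because $\zeta<1$. The general case follows by composing the estimates for the two ranges. □

We now work under Assumptions 1 and 2. Extend $f_*$ to a smooth function supported in $B(0,2)$, and put $F=Lf_*$ and $u=\Pi f_*$.

By Chernoff's inequality on a grid, with probability tending to one,
$$c|T|\le P_n(T)\le C|T|\quad\text{for all cubes }T\subset Q\text{ of side at least }h_n/\log n.\tag{B.1}$$
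We assume from now on that $n$ is large and the design satisfies (B.1). By Markov's polynomial inequality, each $p\in\mathcal P_m$ exceeds half its maximum modulus on a subcube of fixed relative size. Therefore
$$|T|\sup_Tp^2\le C\int_Tp^2\,dP_n\quad\text{if }T\subset Q\text{ has side at least }h_n/2.\tag{B.2}$$

For $h\in[h_n,1]$, put $\lambda=h^{2m}$ and
$$a(v,w)=(v,w)_m+\lambda^{-1}\langle v,w\rangle_n,\qquad \mathcal E(v,A)^2=|v|_A^2+\lambda^{-1}\int_Av^2\,dP_n.$$
Let $x\in Q$, $h\le r\le1$, and $B=B(x,r)$. Subtract from $v$ its Bramble–Hilbert polynomial, and bound that polynomial by (B.2). This gives
$$r^{d/2-m}\sup_B|v|+\sum_{i\le m}r^{i-m}\|\nabla^iv\|_{L^2(B)}\le C\,\mathcal E(v,B).\tag{B.3}$$

Let $A_\lambda y$ solve Problem (C) for the data $y$, and let $e=f_*-A_\lambda f_*$. By (2),
$$Le+\lambda^{-1}eP_n=F,\qquad a(e,v)=\int Fv\quad(v\in\mathcal F_m),\qquad \Pi e=u.\tag{B.4}$$

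**Lemma B.3.** *Let $x\in Q$ and $h\le r\le1$. Suppose $a(g,v)=\langle\Theta,v\rangle$ for all $v\in\mathcal F_m$, where $\Theta$ is supported in $B(x,2r)$ and*
$$|\langle\Theta,v\rangle|\le M\sum_{i<m}r^{i-m}\|\nabla^iv\|_{L^2}.$$
*Then $\mathcal E(g-\Pi g,\mathbb R^d)\le CM(h/r)^{1/2}$.*

**Proof of Lemma B.3.** Lemma B.1, rescaled, gives $|\Pi g|_{Q_h}\le CM(h/r)^{1/2}$. Put $w=g-\Pi g$. Let $\chi$ be a cutoff at scale $h$, equal to one on $Q$ and supported in $Q_h$. Summing (B.3) over cubes of radius $h$ gives
$$\|\nabla^i(\chi w)\|_{L^2}\le Ch^{m-i}a(w,w)^{1/2}\qquad(i\le m).$$
Since $(1-\chi)w\in\mathcal F^Q$,
$$a(w,w)=a(w,\chi w)=\langle\Theta,\chi w\rangle-(\Pi g,\chi w)_m\le CM(h/r)^{1/2}a(w,w)^{1/2}.\qquad\square$$

**Lemma B.4.** *For $x\in Q$ and $h_n\le h\le r\le1$,*
$$\mathcal E(e,B(x,r))\le Cr^\zeta,\qquad \mathcal E(e-u,B(x,r))\le C(h/r)^{1/2}r^\zeta.$$

**Proof of Lemma B.4.** Put $r_l=2^{-l}$, $B_l=B(x,r_l)$, and $t_l=r_l^{-\zeta}\mathcal E(e,B_l)$, for those $l\ge0$ with $r_l\ge h$. Let $v_0=u$. For $l\ge1$, let $v_l=\Pi(\chi_le)$, where $\chi_l$ is a cutoff equal to one on $B_l$ and supported in $B_{l-1}$. Put $\delta_l=\mathcal E(e-v_l,B_l)$.

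Lemma B.3 and (B.4) give $\delta_0\le Ch^{1/2}$. For $l\ge1$, the function $\chi_le$ has source $\chi_lF+[L,\chi_l]e$. By (B.3), Lemma B.3 applies with $M=C(\mathcal E(e,B_{l-1})+r_l^{m+d/2})$. Hence
$$r_l^{-\zeta}\delta_l\le C(h/r_l)^{1/2}(1+t_{l-1}).\tag{B.5}$$

Each $v_l$ satisfies $Lv_l=F$ on $B_l\setminus Q$. Thus $v_l-v_{l-1}$ is polyharmonic there, vanishes on $Q$, and has $|v_l-v_{l-1}|_{B_l}\le\delta_l+\delta_{l-1}$. Apply Lemma B.2 to the sum in $e-u=(e-v_k)+\sum_{l=1}^k(v_l-v_{l-1})$. We obtain
$$r_k^{-\zeta}\mathcal E(e-u,B_k)\le C\sum_{l=0}^kr_l^{-\zeta}\delta_l.\tag{B.6}$$
Lemma B.2 also gives $|u|_{B_k}\le Cr_k^\zeta$. Therefore
$$t_k\le C+C\sum_{l=1}^k(h/r_l)^{1/2}t_{l-1}.$$
The weights have a bounded sum, so the discrete Gronwall inequality gives $t_k\le C$. Substituting this in (B.5) and (B.6) proves the second bound. □

The next lemma shows that the exterior singularity is visible inside the cube. For $T\subset Q$, write
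$$\operatorname{osc}_Tv=\inf_{p\in\mathcal P_{m-1}}\sup_T|v-p|.$$

**Lemma B.5.** *Under Assumption 3, there are $c,h_0>0$ and $R\ge1$, independent of the design, such that $\operatorname{osc}_{Q\cap B(0,Rh)}e\ge ch^\gamma$ for $h_n\le h\le h_0$.*

**Proof of Lemma B.5.** Otherwise there are designs satisfying (B.1), with $h\to0$ and $R\to\infty$, along which the oscillation is $o(h^\gamma)$.

By Lemma B.4 and (B.3), the functions $h^{-\gamma}e(h\,\cdot)$ are bounded in $H^m_{\rm loc}$. A subsequence converges weakly and locally uniformly to some $\tilde e$. By our hypothesis, $\tilde e$ agrees with a polynomial on $K$. Summing (B.3) at scale $h$ gives
$$\|\tilde e\|_{L^2(K\cap B(0,r))}\le Cr^\zeta\qquad(r\ge1).$$
Since $\zeta<1\le d/2$, this polynomial is zero.

The rescaled measures $A\mapsto h^{-d}P_n(hA)$ are supported in $K$ and have locally bounded mass. Passing to the limit in (B.4) therefore gives $L\tilde e=0$ on $\mathbb R^d$. So $\tilde e$ is analytic and vanishes on $K$, and hence $\tilde e=0$.

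By Proposition 2, the $m$th derivatives of $h^{-\gamma}u(h\,\cdot)$ converge in $L^2_{\rm loc}$ to those of $W=|x|^\gamma\kappa(f_*)$. The second bound of Lemma B.4 and weak lower semicontinuity give $|W|_{B(0,r)}\le Cr^{\zeta-1/2}$ for all $r\ge1$. By homogeneity, the left side is a positive multiple of $r^\zeta$, a contradiction. □

We also need an interior estimate. Suppose $Lv$ is a measure on $B=B(x,h)$, and $j<2m-d$. With $[\cdot]_{1/2}$ the Hölder seminorm on $B(x,h/2)$,
$$h^j\sup_{B(x,h/2)}|\nabla^jv|+h^{j+1/2}[\nabla^jv]_{1/2}\le C\Big(\sup_B|v|+h^{2m-d}|Lv|(B)\Big).\tag{B.7}$$
To prove this, rescale to $h=1$, subtract $G*(1_BLv)$, and estimate the polyharmonic remainder.

Under Assumption 1, $j<\gamma$ implies $j<2m-d$, except when $(m,d,j)=(2,3,1)$. In that case $\nabla G$ is bounded, so the bound on the first term of (B.7) still holds away from the atoms of $Lv$.

**Lemma B.6.** *With probability tending to one,*
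$$\|\nabla^jA_\lambda\varepsilon\|_\infty\le Ch^{-j}\sqrt{\frac{\log n}{nh^d}}$$
*holds for $j=0$ and all $h\in[h_n,1]$, and for $h=h_n$ and all $j<\gamma$.*

**Proof of Lemma B.6.** For $y\in\mathbb R^n$, let $\xi=A_\lambda y$. Equation (2) gives $\mathcal E(\xi,\mathbb R^d)\le h^{-m}\|y\|_n$, $\|y-\xi\|_n\le\|y\|_n$, and $L\xi=\lambda^{-1}(y-\xi)P_n$. By (B.1) and (B.3), the right side of (B.7) is at most $Ch^{-d/2}\|y\|_n$ for $x\in Q$.

Given the design, each component of $\nabla^jA_\lambda\varepsilon(x)$ is thus sub-Gaussian with variance proxy $Ch^{-2j-d}/n$. Take a union bound over a spatial grid of mesh $n^{-3}$ and a geometric grid of $\lambda$ with ratio $1+1/n$. The discretization errors are negligible by the Hölder bound in (B.7), the bound $\|\varepsilon\|_n\le2\sigma$, and the identity
$$A_\lambda y-A_{\lambda'}y=(1-\lambda/\lambda')A_\lambda(y-A_{\lambda'}y).$$

For $(m,d,j)=(2,3,1)$ and $h=h_n$, we replace the Hölder bound as follows. With probability tending to one, the $X_i$ are $1/n$-separated and $\max|\varepsilon_i|\le\log n$. By the case $j=0$, the spline coefficients of $A_\lambda\varepsilon$ are then $O(\log n/(nh^4))=O(h^{2\gamma-1})$. On a grid cell, $\nabla G(\cdot-X_i)$ varies by $O(1)$ for at most one $i$ and by $O(n^{-2})$ for the others. The discretization error is therefore $O(h^{2\gamma-1})=o(h^{\gamma-1})$. □

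**Proof of Theorem 2.** Take $h=h_n$. We have $\hat f-f_*=A_\lambda\varepsilon-e$. For $x\in Q$, Lemma B.4 and (B.3) give $\sup_{B(x,h)}|e|\le Ch^\gamma$. By (B.4), $|Le|(B(x,h))\le Ch^{\gamma+d-2m}$. Hence (B.7) gives $\|\nabla^je\|_\infty\le Ch^{\gamma-j}$. Lemma B.6 gives the same bound for $A_\lambda\varepsilon$. □

**Proof of Theorem 1.** Let $\hat f$ satisfy (2), and put $w=\hat f-f_*$ and $h=\lambda^{1/(2m)}$. For a cube $T\subset Q$ of side $t$, Taylor's theorem gives
$$\operatorname{osc}_Tw\le Ct^j\|\nabla^jw\|_\infty\qquad(0\le j\le m).\tag{B.8}$$
We consider three cases. The events used in each do not depend on $\hat f$.

Case 1. $bh_n\le h\le h_0$, where $b$ is a large constant. Lemmas B.5 and B.6 give
$$\operatorname{osc}_{Q\cap B(0,Rh)}w\ge h^\gamma\big(c-C(h_n/h)^{\gamma+d/2}\big)\ge ch^\gamma/2.$$
By (B.8), $\|\nabla^jw\|_\infty\ge ch^{\gamma-j}$.

Case 2. $0\le h<bh_n$. Partition $Q$ into cubes $T$ of side $t\in[h_n,2h_n]$. Let $\chi_T\in C_c^\infty(T)$ be a nonnegative cutoff equal to one on the middle half of $T$. Choose $p_T\in\mathcal P_m$ with $\sup_T|p_T|=1$ that is orthogonal to $\mathcal P_{m-1}$ in $L^2(\chi_TP_n)$. Put $v_T=\chi_Tp_T$. By (B.1) and (B.2), $\|v_T\|_n^2\asymp t^d$. Equation (2) gives
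$$\langle\varepsilon,v_T\rangle_n=\langle w,v_T\rangle_n+\lambda\int wLv_T+\lambda\int Fv_T.$$
Subtracting an element of $\mathcal P_{m-1}$ from $w$ changes neither of the first two terms on the right. Thus
$$|\langle\varepsilon,v_T\rangle_n|\le Ct^d(\operatorname{osc}_Tw+t^{2m}).$$

Given the design, the variables $\sqrt n\langle\varepsilon,v_T\rangle_n/(\sigma\|v_T\|_n)$ are independent. By the Berry–Esseen theorem, their distribution functions are within $C(nt^d)^{-1/2}$ of the standard normal one. Both $nt^d$ and the number of cubes exceed a positive power of $n$. For small $c$, their maximum therefore exceeds $c\sqrt{\log n}$ with probability tending to one. It follows that $\max_T\operatorname{osc}_Tw\ge ch_n^\gamma$, and (B.8) gives $\|\nabla^jw\|_\infty\ge ch_n^{\gamma-j}$.

Case 3. $h>h_0$. Proposition 3 and Assumption 3 give $\operatorname{osc}_Qf_*>0$. We show $\operatorname{osc}_Qw\ge c$, which suffices by (B.8). This is immediate for $\lambda=\infty$, so let $\lambda<\infty$.

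Let $\eta_n=\sup\{\langle\varepsilon,v\rangle_n:\|v\|_{H^m(Q)}\le1\}$. Point evaluations are uniformly bounded on the Hilbert space $H^m(Q)$, so $\mathbb E\eta_n^2\le C/n$. Put $\delta=\operatorname{osc}_Qw+\eta_n$, and suppose $\delta\le1$.

Testing (2) with the polynomial that attains $\operatorname{osc}_Qw$, and using (B.2), gives $\|w\|_\infty\le C\delta$. Testing with $\hat f$ then gives
$$h_0^{2m}J(\hat f)\le C\delta\big(1+J(\hat f)^{1/2}\big).$$
So $J(\hat f)\le C\delta$, and $\operatorname{osc}_Qf_*\le\operatorname{osc}_Q\hat f+\operatorname{osc}_Qw\le C\delta^{1/2}$. Hence $\delta\ge c$, while $\eta_n\to0$ in probability. □

**Proof of Corollary 1.** Cases 1 and 3 with $j=0$ show that consistency forces $h\to0$ in probability. For $j>\gamma$, the lower bounds of Cases 1 and 2 then tend to infinity. □

**Proof of Theorem 3.** We construct a nonzero functional of order $m-1$ that annihilates all natural splines with knots in $Q$.

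Step 1. Since $m\ge3$, Proposition 1 applies in dimension four. Let $\zeta\in(0,1)$ and $\phi\ne0$ be the resulting number and null vector. Write $x=(x',x'')\in\mathbb R^4\times\mathbb R^{d-4}$, and take the minus sign in (3):
$$W(x)=|x'|^{m-2-\zeta}\phi(x'/|x'|).$$
This function is continuous, vanishes where $x'\in[0,\infty)^4$, and is polyharmonic elsewhere. It is not in $H^m$ near $\{x'=0\}$. A dyadic decomposition in $|x'|$ shows that $W\in H^{m-1+s}_{\rm loc}$ for $s=(1-\zeta)/2$.

Let $x_0=(0,0,0,0,\frac12,\dots,\frac12)$, and let $\chi\in C_c^\infty(B(x_0,1/4))$ equal one near $x_0$. Then $\Theta=[L,\chi]W\in H^{-m+s}$. Let $Z\in\mathcal F^Q$ satisfy $(Z,v)_m=\langle\Theta,v\rangle$ on $\mathcal F^Q$, and put $V=\chi W-Z$. The function $V$ is continuous and vanishes on $Q$. Moreover,
$$(V,v)_m=0\quad\text{for every smooth }v\in\mathcal F_m\text{ that vanishes near }Q.\tag{B.9}$$

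Thus $\nu=LV$ is supported in $Q$. If $\nu$ were zero, analyticity would give $V=0$ and $\chi W=Z\in H^m_{\rm loc}$, which is false. So there is a monomial $f_*$ with $\langle\nu,f_*\rangle\ne0$.

Step 2. We show that $\nabla^{m+1}V$ is a finite measure near $Q$. Let $\Sigma$ be the union of the faces of $Q$ of codimension two. Take a Whitney partition of unity $\{\chi_T\}$ of $\mathbb R^d\setminus\Sigma$, with cubes small enough that each doubled cube $2T$ near $Q$ meets at most one facet.

By the standard estimates at a flat Dirichlet boundary, $\chi_TV$ is $C^{m-1}$ and is smooth up to each side of that facet. If $T$ has side $t$, its $W^{m,1}$ norm and the total variation of $\nabla^{m+1}(\chi_TV)$ are at most
$$Ct^{d/2-m-1}\big(\|Z\|_{L^2(2T)}+\|\chi W\|_{L^2(2T)}\big).\tag{B.10}$$
It suffices to sum these bounds over small dyadic $t$.

Lemma B.1 and Poincaré's inequality give $\|Z\|_{L^2(Q_{Ct})}\le Ct^{m+s/2}$. There are $O(t^{2-d})$ cubes of side $t$. By the Cauchy–Schwarz inequality, their $Z$ terms in (B.10) sum to $O(t^{s/2})$, which is summable.

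For the other terms, group the cubes by the dyadic size $r\ge t$ of $|x'|$. Apply (1) and Lemma B.1, with exponent one, to $W$ on an annulus in $\mathbb R^4$. Poincaré's inequality and homogeneity then give
$$\|\chi W\|_{L^2(Q_{Ct}\cap\{|x'|\asymp r\})}\le Ct^{m+1/2}r^{-\zeta-1/2}.$$
Each group has $O(r^2t^{2-d})$ cubes, so it contributes $O(t^{1/2}r^{1/2-\zeta})$. The sum over $t\le r$ is $O(r^{1-\zeta})$. This is summable over $r$ because $\zeta<1$.

Step 3. Mollify $V$ with a kernel supported in $B(0,t)$, and compose the result with the dilation taking $Q$ onto $Q_t$. Call this function $V_t$, and put $\nu_t=LV_t$. Then $\nu_t$ is smooth and supported in $Q$. As $t\to0$, $\nu_t\to\nu$ and $V_t\to0$ uniformly on $Q$. We also have
$$\int\nu_tg=(V_t,g)_m\qquad(g\in\mathcal F_m).\tag{B.11}$$
For compactly supported $g$, this is integration by parts. For $g$ vanishing on $Q_1$, both sides are zero by (B.9). Every $g$ is a sum of two such functions.

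By (B.11), $\nu_t$ annihilates $\mathcal P_{m-1}$. Given $w\in W^{m-1,\infty}(Q)$, subtract a Taylor polynomial, extend the result with support near $Q$, and integrate by parts $m-1$ times. Step 2 gives, uniformly in small $t$,
$$\Big|\int\nu_tw\Big|\le C\|\nabla^{m-1}w\|_\infty.$$
If $g$ is a natural spline with knots $x_i\in Q$, then (B.11) gives $\int\nu_tg=\sum a_iV_t(x_i)\to0$. Taking $w=f_*-g$ and letting $t\to0$, we conclude that
$$0<|\langle\nu,f_*\rangle|\le C\|\nabla^{m-1}(f_*-g)\|_\infty.\qquad\square$$
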